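\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Kind}{\bm{\mathcal{K}}^{\rm ind}}
\newcommand{\Kdep}{\bm{\mathcal{K}}^{\rm dep}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{{|\!|\!|}{#1}{|\!|\!|}}
\newcommand{\tnBig}[1]{{\Big|\!\Big|\!\Big|}{#1}{\Big|\!\Big|\!\Big|}}
\newcommand{\minimize}[1]{\underset{#1}{\rm minimize}\;}

\title{Optimal Prediction of Multivalued Functions\\ in One Hahn--Banach Step}
\author{Claude}
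\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart proposed convex programs whose solutions yield an optimal affine map for predicting a multivalued function with linearly related components. This note gives a short proof of his theorem: all the unknowns of a program are read as a single linear functional, which one application of the Hahn--Banach theorem supplies. The original statement lacks a hypothesis, as a counterexample in $\bR^3$ shows. The hypothesis used here can be met for every model set, and the same proof identifies exactly when the unmodified programs have the correct value. For the two headline results, in reproducing kernel Hilbert spaces and in spaces of continuous functions, no additional hypothesis is needed.
\end{abstract}

\section{Introduction}

This note is about estimating an unknown $\vf=[f_1;\ldots;f_N]$, with components in a real vector space~$F$, from finitely many linear observations. Each $f_n$ is known to lie in a convex set $\cK_n\subseteq F$, and the components obey relations $A\vf=\vb$ with $A=[a_{\ell,n}]\in\bR^{L\times N}$ and $\vb\in F^L$. Thus $\vf$ belongs to the model set
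\[
\Kdep:=\{\vf\in\Kind: A\vf=\vb\},\qquad\text{where}\quad \Kind:=\cK_1\times\cdots\times\cK_N .
\]
This set is always assumed nonempty. Given linear functionals $\lambda_1,\ldots,\lambda_M$ and $\gamma_1,\ldots,\gamma_N$, typically evaluations at sample points and at a new point, one observes $\La\vf=[\lambda_m(f_n)]\in\bR^{M\times N}$ and wants the values $\gamma_j(f_j)$. A recovery map $\Delta:\bR^{M\times N}\to\bR^N$ is called optimal if it minimizes
\[
{\rm gwce}(\Delta):=\max_{j\in[1:N]}\ \sup_{\vf\in\Kdep}\big|\gamma_j(f_j)-\Delta_j(\La\vf)\big|
\]
among all maps. With $\tn{\eta}_{\cK}:=\sup_{f\in\cK}\eta(f)$, Foucart \cite{Fou} attaches to each $j$ the convex program
\begin{equation}\label{P}
\minimize{\substack{\vmu^\pm\in(F^*)^L\\ c\in\bR^{M\times N},\ d,e\in\bR}} e
\quad\text{s.to}\quad
\sum_{\ell=1}^L\mu_\ell^\pm(b_\ell)+\sum_{n=1}^N
\tnBig{\pm\delta_{j,n}\gamma_j\mp\sum_{m=1}^Mc_{m,n}\lambda_m-\sum_{\ell=1}^La_{\ell,n}\mu^\pm_\ell}_{\cK_n}\le e\pm d .
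\end{equation}
His main theorem \cite[Theorem 8]{Fou} asserts that minimizers $(\widehat c_j,\widehat d_j)$ of these programs produce an optimal recovery map, namely
\begin{equation}\label{Map}
\Delta^{\rm aff}_j(y):=\langle\widehat c_j,y\rangle+\widehat d_j,\qquad j\in[1:N].
\end{equation}
It is derived there from the claim that the value of \eqref{P} is the least possible error for the $j$th component, which is
\[
r_j:=\sup\Big\{\tfrac12\gamma_j(f_j-g_j):\ \vf,\vg\in\Kdep,\ \La\vf=\La\vg\Big\}\in[0,\infty].
\]

For completely arbitrary convex sets, both the claim and the theorem are false (Subsection~\ref{SSecEx}).\footnote{All comments on \cite{Fou}, and its numbering, refer to the arXiv version of December 2024.} Some hypothesis is therefore unavoidable. The one used here is:
\begin{equation}\tag{Q}\label{Q}
\text{for each $\vf\in\Kind$, there are $\vf'\in\Kind$ and $\theta\in(0,1)$ with $\theta\vf+(1-\theta)\vf'\in\Kdep$.}
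\end{equation}
It rules out no model set, because it holds as soon as the elements of $\cK_n$ that never occur in $\Kdep$ are discarded (Proposition~\ref{PropPrune}).

\begin{thm}\label{ThmMain}
Let $F^*$ be the space of all linear functionals on $F$ and assume \eqref{Q}. Whenever $r_j<\infty$, the program \eqref{P} has minimizers and its value is $r_j$. For any choice of minimizers, $j\in[1:N]$, the affine map \eqref{Map} is an optimal recovery map.
\end{thm}

The second theorem is a quick consequence of the first. It drops \eqref{Q}, leaves the sets $\cK_n$ untouched, and accommodates continuous duals. It includes plain vector spaces, since every linear functional is continuous for the finest locally convex topology. Below, $r_j(U)$ is the quantity $r_j$ for the enlarged sets $\cK_1+U,\ldots,\cK_N+U$.

\begin{thm}\label{ThmExact}
Let $F$ be a locally convex space whose continuous dual $F^*$ contains the $\lambda_m$'s and $\gamma_n$'s. For arbitrary convex sets $\cK_n$, the infimum in \eqref{P} equals
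\[
r_j^+:=\inf\{r_j(U):\ U\text{ is a convex open neighborhood of }0\}.
\]
If $r_j^+=r_j$ for all $j$, then any minimizers make \eqref{Map} an optimal recovery map.
\end{thm}

So the condition $r_j^+=r_j$ is necessary and sufficient for the claim on which \cite[Theorem~8]{Fou} rests, and the theorem is recovered in every instance where that claim is true.

The note is arranged as follows. Section~\ref{SecPrel} reviews earlier arguments and presents the counterexample. Section~\ref{SecMain} proves the two theorems, the whole proof of Theorem~\ref{ThmMain} being Subsection~\ref{SSecProof}. Section~\ref{SecInst} checks that $r_j^+=r_j$ always holds in the settings of \cite[Theorems 1 and 2]{Fou}. Section~\ref{SecEnd} compares the new proof with the original one.

\paragraph{Notation.}
The conventions of \cite{Fou} are kept: tuples are in boldface, $[1:N]=\{1,\ldots,N\}$, $\delta_{j,n}$ is the Kronecker symbol, and $\delta_x$ is evaluation at $x$. A formula containing $\pm$ is meant for both signs. One writes $\langle c,y\rangle=\sum_{m,n}c_{m,n}y_{m,n}$ and $\vmu(\vb)=\sum_\ell\mu_\ell(b_\ell)$. An infeasible program has value $+\infty$.

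\section{Preliminary Observations}\label{SecPrel}

\subsection{Brief account of earlier arguments}

The following earlier results and ideas are the closest to this note.
\begin{enumerate}
\item[(i)] Affine maps are optimal for estimating a linear functional over a convex set. This is due to Sukharev \cite{Suk}, after Smolyak's work on symmetric sets; see also \cite{MO}. The proof in \cite{Fou} starts from this fact and then dualizes the error of each fixed affine map.

\item[(ii)] The coefficients of an optimal map can be viewed as Lagrange multipliers for the problem defining the lower bound; see \cite{MOT} and, in a statistical setting, \cite{JN}. For a model set without explicit relations $A\vf=\vb$, Foucart \cite{Fou2} applies the Hahn--Banach theorem to pairs of objects. He also records a referee's sketch along these lines, in which strong duality is left to be justified.

\item[(iii)] A system of linear inequalities in an unknown functional can be solved by forming a sublinear infimum. This device is classical; see Mazur and Orlicz \cite{MazOrl}, Fan \cite{Fan}, and Pt\'ak \cite{Pta}.

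\item[(iv)] Condition \eqref{Q} is a standard constraint qualification, saying that $\vb$ lies in the intrinsic core of $A(\Kind)$; see \cite{Zal}. Restoring such a condition by shrinking the sets is the idea behind facial reduction \cite{BW,Sco}. Expressing a dual value as a limit of perturbed values, as in Theorem~\ref{ThmExact}, is a familiar principle \cite{Roc}.
\end{enumerate}

The simplification comes from applying the device (iii) to the program \eqref{P} as a whole. None of the results above is invoked. Apart from linear algebra, Theorem~\ref{ThmMain} needs only the basic Hahn--Banach theorem: \emph{every real-valued sublinear functional on a real vector space dominates some linear functional.}

\subsection{The need for a hypothesis}\label{SSecEx}

Since $\Kind$ is a product, the sum of suprema in \eqref{P} is a single supremum over $\Kind$. The constraints of \eqref{P} therefore say exactly that
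\begin{equation}\label{C}
\vmu^\pm(\vb-A\vf)\pm\big(\gamma_j(f_j)-\langle c,\La\vf\rangle-d\big)\le e\qquad\text{for all }\vf\in\Kind .
\end{equation}

Now take $F=\bR^3$ with coordinates $(p,q,z)$, $N=2$, $M=1$, and the relation $f_1-f_2=0$. Let $\gamma_1=\gamma_2$ be the coordinate $p$, let $\lambda_1$ be the coordinate $q$, and consider the closed convex sets
\[
\cK_1=\{0\le p\le2,\ q\ge0,\ z\ge0,\ p^2\le qz\},\qquad \cK_2=\{0\le p\le 2,\ q=0\}.
\]
On $\cK_1\cap\cK_2$ one has $p=q=0$, so the zero map has zero error.

For $p\in[0,2]$, test \eqref{C} on $\vf=[(p,1/k,4k);(p,0,4k)]$ and let $k\to\infty$. Both $A\vf$ and $\La\vf$ tend to zero, which leaves $|p-d|\le e$. Hence $e\ge1$, with equality only if $d=1$. The point $\vmu^\pm=0$, $c=0$, $d=e=1$ is feasible. Thus both programs have minimizers, all of them have $\widehat d_j=1$, and the map \eqref{Map} has error $1$ instead of $0$.

The step that fails in \cite{Fou} is in the proof of its Theorem~7, where dominated extension is applied to a sublinear functional that may take the value $+\infty$.

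\section{Constructive Results from a Single Linear Functional}\label{SecMain}

This section proves Theorem~\ref{ThmMain} and then disposes of \eqref{Q} in two ways. The special form of $\La$ plays no role: any linear map into $\bR^{M\times N}$ will do, provided it is continuous in the case of Theorem~\ref{ThmExact}.

\subsection{Proof of the main result}\label{SSecProof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
\emph{Step 1: it suffices to satisfy \eqref{C} with $e=r_j$.}
If $\vf,\vg\in\Kdep$ have the same data $y$, then $\Delta_j(y)$ misses $\gamma_j(f_j)$ or $\gamma_j(g_j)$ by at least $\frac12\gamma_j(f_j-g_j)$. So the $j$th component of any recovery map has worst-case error at least $r_j$. On the other hand, restricting \eqref{C} to $\Kdep$ shows that $y\mapsto\langle c,y\rangle+d$ has worst-case error at most $e$. Hence $e\ge r_j$ at every feasible point, and feasible points with $e=r_j$, one for each $j$, make \eqref{Map} optimal. This step does not use \eqref{Q}.

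\emph{Step 2: such a point exists when $r_j<\infty$.}
A tuple $(\vmu^+,\vmu^-,c,d)$ is the same thing as a linear functional $\xi$ on $G:=F^L\times F^L\times\bR^{M\times N}\times\bR$. In terms of the affine maps
\[
u^+(\vf):=(\vb-A\vf,\,0,\,-\La\vf,\,-1),\qquad u^-(\vf):=(0,\,\vb-A\vf,\,\La\vf,\,1),
\]
the constraints \eqref{C} with $e=r_j$ read
\begin{equation}\label{Goal}
\xi(u^\pm(\vf))\le r_j\mp\gamma_j(f_j)\qquad\text{for all }\vf\in\Kind .
\end{equation}
Let $\cC\subseteq G\times\bR$ be the set of all points
\[
s\,\big(u^+(\vf),\,r_j-\gamma_j(f_j)\big)+t\,\big(u^-(\vg),\,r_j+\gamma_j(g_j)\big),\qquad s,t\ge0,\quad \vf,\vg\in\Kind .
\]
It is a convex cone because $\Kind$ is convex. Let $W$ be its projection onto $G$. Two facts are needed.

\begin{enumerate}
\item[(a)] \emph{If $(0,\tau)\in\cC$, then $\tau\ge0$.} Indeed, the last coordinate of $su^+(\vf)+tu^-(\vg)=0$ gives $s=t$. If $s=0$, then $\tau=0$. If $s>0$, the other coordinates give $\vf,\vg\in\Kdep$ and $\La\vf=\La\vg$, so that $\tau=s\,(2r_j-\gamma_j(f_j-g_j))\ge0$.

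\item[(b)] \emph{The convex cone $W$ is a linear subspace.} Indeed, given $\vf\in\Kind$, take $\vh=\theta\vf+(1-\theta)\vf'\in\Kdep$ as in \eqref{Q}. Then
\[
\theta u^\pm(\vf)+(1-\theta)u^\pm(\vf')+u^\mp(\vh)=u^+(\vh)+u^-(\vh)=0,
\]
so $W$ contains the opposite of each of its generators $u^\pm(\vf)$.
\end{enumerate}

For $w\in W$, set $\rho(w):=\inf\{\tau:(w,\tau)\in\cC\}$. This number is finite: by (b) some $(-w,\tau')$ lies in $\cC$, and then $\rho(w)\ge-\tau'$ by (a). Since $\cC$ is a convex cone, $\rho$ is sublinear. The Hahn--Banach theorem gives a linear functional $\xi\le\rho$ on $W$. As $(u^\pm(\vf),\,r_j\mp\gamma_j(f_j))\in\cC$, any linear extension of $\xi$ to $G$ satisfies \eqref{Goal}.
\end{proof}

\subsection{Two ways of removing the hypothesis}

\textbf{Shrinking the sets.}
Condition \eqref{Q} only concerns the way the model set is described, as the next observation shows.

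\begin{prop}\label{PropPrune}
Replacing each $\cK_n$ by the convex set $\cK_n':=\{f_n:\vf\in\Kdep\}$ leaves $\Kdep$ unchanged and makes \eqref{Q} hold. In particular, an affine optimal recovery map always exists.
\end{prop}

\begin{proof}
The model set is unchanged because $\Kdep\subseteq\prod_n\cK_n'\subseteq\Kind$. Let $\vf\in\prod_n\cK'_n$. If $N=1$, take $\vf'=\vf$. Otherwise, pick $\vg^{(n)}\in\Kdep$ with $g^{(n)}_n=f_n$ and set $f_n':=\frac1{N-1}\sum_{k\ne n}g_n^{(k)}\in\cK_n'$. Then
\[
\tfrac1N\vf+\big(1-\tfrac1N\big)\vf'=\tfrac1N\big(\vg^{(1)}+\cdots+\vg^{(N)}\big)\in\Kdep .
\]
The last assertion follows from Theorem~\ref{ThmMain}, unless some $r_j$ is infinite, in which case every map has infinite error and is optimal.
\end{proof}

\noindent\textbf{Enlarging the sets.}
To keep the original sets in the program, one applies Theorem~\ref{ThmMain} to slightly larger ones.

\begin{proof}[Proof of Theorem~\ref{ThmExact}]
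Suppose first that some $\bar\vf\in\Kdep$ is interior to $\Kind$ and that $r_j<\infty$. Then \eqref{Q} holds with $\vf'=\bar\vf+\frac{\theta}{1-\theta}(\bar\vf-\vf)$ and $\theta$ small. Theorem~\ref{ThmMain} solves \eqref{C} with $e=r_j$, though perhaps with discontinuous $\vmu^\pm$. Taking $\vf=\bar\vf-\vh$ in \eqref{C} shows that $\vmu^\pm(A\vh)$ is bounded above for $\vh$ near $0$, so $\vmu^\pm\circ A$ is continuous. Choose a matrix $B$ with $ABA=A$. The functionals $\vmu^\pm\circ A\circ B$ are continuous and agree with $\vmu^\pm$ at every $\vb-A\vf=A(\bar\vf-\vf)$. They can therefore replace $\vmu^\pm$ in \eqref{C}.

In general, the previous paragraph applies to the sets $\cK_n+U$ whenever $r_j(U)<\infty$. It gives a point with $e=r_j(U)$ that is feasible for these sets, hence also for the $\cK_n$'s. So the infimum in \eqref{P} is at most $r_j^+$.

Conversely, take any feasible point and any $\eps>0$. The left-hand sides of \eqref{C} are continuous affine functions of $\vf$, so they are at most $e+\eps$ on $\Kind+U^N$ for a small enough $U$. Step~1 above, applied to the enlarged sets, gives $r_j(U)\le e+\eps$. Hence $e\ge r_j^+$, and the infimum equals $r_j^+$. The final assertion of the theorem follows from Step~1 as well.
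\end{proof}

\section{Specialization to the Two Practical Settings}\label{SecInst}

This section recovers \cite[Theorems 1 and 2]{Fou} without any constraint qualification. Here $F$ is a normed space of functions with closed unit ball $B_F$, $\lambda_m=\delta_{x^{(m)}}$, and $\gamma_n=\delta_{x^{(0)}}$. One fixes finite-dimensional subspaces $V_n\subseteq F$ and parameters $\eps_n\ge0$, and abbreviates
\[
\eta_n:=\delta_{j,n}\delta_{x^{(0)}}-\sum_{m=1}^Mc_{m,n}\delta_{x^{(m)}} .
\]
The set $\{f:{\rm dist}(f,V_n)\le\eps_n\}$ equals $V_n+\eps_nB_F$. Its support function at $\eta$ is $\eps_n\|\eta\|$ if $\eta$ vanishes on $V_n$, and $+\infty$ otherwise.

Since $r_j\le r_j^+$, the task is to show that $0\le t<r_j^+$ implies $t\le r_j$. For each $k\ge1$, take for $U$ the open ball of radius $1/k$. The enlarged model set then contains $\vf^k,\vg^k$ with
\begin{equation}\label{Pairs}
\La\vf^k=\La\vg^k\qquad\text{and}\qquad\gamma_j(f_j^k-g_j^k)=2t,
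\end{equation}
as one sees by choosing a pair with a larger difference and sliding $\vg^k$ towards $\vf^k$. It remains to find such a pair in $\Kdep$ itself.

\subsection{Hilbert spaces}

Once functionals are replaced by their Riesz representers, the program below is that of \cite[Theorem~1]{Fou}.

\begin{cor}
Let $F$ be a reproducing kernel Hilbert space containing the constants. For the model set defined by ${\rm dist}(f_n,V_n)\le\eps_n$ and $f_1+\cdots+f_N=1$, an optimal recovery map \eqref{Map} is obtained from any minimizers of the programs
\[
\minimize{\mu^\pm\in F^*,\ c,d,e}e\quad\text{s.to}\quad
\pm\mu^\pm(1)+\sum_{n=1}^N\eps_n\|\eta_n-\mu^\pm\|\le e\pm d,\qquad(\eta_n-\mu^\pm)_{|V_n}=0\ \text{ for all }n .
\]
\end{cor}

\begin{proof}
This is \eqref{P} after changing the sign of $\mu^-$, so Theorem~\ref{ThmExact} applies once $t\le r_j$ is shown. The continuous linear map
\[
T(\vf,\vg):=\big(A\vf,\ A\vg,\ \La(\vf-\vg),\ \gamma_j(f_j-g_j)\big)
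\]
sends every pair in \eqref{Pairs} to $z:=(\vb,\vb,0,2t)$. The distance from these pairs to $\Kind\times\Kind$ tends to zero, so $z$ lies in the closure of $T(\Kind\times\Kind)$. This set is the sum of a finite-dimensional subspace and a weakly compact set, hence it is closed. It therefore contains $z$, which gives $t\le r_j$.
\end{proof}

\subsection{Spaces of continuous functions}

Once functionals are replaced by their representing measures, the program below is that of \cite[Theorem~2]{Fou}.

\begin{cor}
Let $F=C(\cX)$ with $\cX$ compact. For the model set defined by ${\rm dist}(f_n,V_n)\le\eps_n$, $f_n\ge0$, and $f_1+\cdots+f_N=1$, an optimal recovery map \eqref{Map} is obtained from any minimizers of the programs
\begin{align*}
\minimize{\mu^\pm,\nu_n^\pm\in F^*,\ c,d,e}e\quad\text{s.to}\quad
&\pm\mu^\pm(1)+\sum_{n=1}^N\eps_n\|\nu_n^\pm\|\le e\pm d,\\
&(\nu_n^\pm)_{|V_n}=0\quad\text{and}\quad\nu_n^\pm\mp(\eta_n-\mu^\pm)\ge0\quad\text{for all }n .
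\end{align*}
\end{cor}

\begin{proof}
Describe the model with $2N$ components, namely $f_n\ge0$ and unobserved copies $f_n'\in V_n+\eps_nB_F$, subject to $\sum_nf_n=1$ and $f_n-f_n'=0$. Call the corresponding multipliers $\pm\mu^\pm$ and $\nu_n^\pm$. Then \eqref{C} reads
\[
\pm\mu^\pm(1)+\sum_{n}\nu_n^\pm(f_n')-\sum_n\big(\nu_n^\pm\mp(\eta_n-\mu^\pm)\big)(f_n)\le e\pm d
\]
for all such $f_n,f_n'$, which is equivalent to the stated constraints. So again only $t\le r_j$ has to be shown.

The sequence $(\vf^k)$ in \eqref{Pairs} satisfies $f_n^k\ge-1/k$, $\sum_nf_n^k=1$, and $\|f_n^k-v_n^k\|\le\eps_n+1/k$ for some $v_n^k\in V_n$. It suffices to prove that, along a subsequence, its values at $x^{(0)},\ldots,x^{(M)}$ converge to those of some $\vf\in\Kdep$. Indeed, the same then applies to $(\vg^k)$, and \eqref{Pairs} passes to the limit.

The $f_n^k$ are uniformly bounded, hence so are the $v_n^k$. Along a subsequence, $v_n^k\to v_n\in V_n$ uniformly and each $\vf^k(x^{(m)})$ converges. Set $p_n:=\max\{0,v_n-\eps_n\}$ and $q_n:=v_n+\eps_n$. From $p_n-o(1)\le f_n^k\le q_n+o(1)$, one gets
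\[
p_n\le q_n\qquad\text{and}\qquad\sum_np_n\le1\le\sum_nq_n .
\]
Choose continuous functions $f_n$ taking the limiting values at $x^{(0)},\ldots,x^{(M)}$ and truncate them to $[p_n,q_n]$. This does not alter those values, so the defect $\sigma:=1-\sum_nf_n$ vanishes at these points.

For $n=1,\ldots,N$ in turn, replace $f_n$ by the truncation of $f_n+\sigma$ to $[p_n,q_n]$, and update $\sigma$. Continuity is preserved, and nothing changes where $\sigma=0$. At a point where $\sigma>0$, a step either makes $\sigma$ zero, or keeps it positive and sets $f_n=q_n$. The latter cannot happen $N$ times, since $\sum_nq_n\ge1$. Points where $\sigma<0$ are treated symmetrically. In the end $\sigma=0$ everywhere, so $\vf$ lies in $\Kdep$ and has the required values.
\end{proof}

\section{Closing Thoughts}\label{SecEnd}

\textbf{What has been saved.}
The route of \cite{Fou} passes through Sukharev's theorem (Proposition~13 there), its multivalued version (Proposition~4), a formula for the support function of an intersection (Theorem~7), and a duality lemma (Lemma~5) used once for each sign. It involves two separate extension arguments built on Minkowski functionals, each followed by a factorization through a linear map. In Subsection~\ref{SSecProof}, the weights $c$, the offset $d$, and both multipliers $\vmu^\pm$ are the coordinates of one functional, and none of these intermediate results is needed. Sukharev's theorem comes out as the case $N=1$, $L=0$, where \eqref{Q} is trivial.

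\medskip\noindent
\textbf{Existence of minimizers.}
The statements in \cite{Fou} take minimizers as given, and so do Theorem~\ref{ThmExact} and its corollaries. When $r_j<\infty$, Theorem~\ref{ThmMain} proves that they exist. The first paragraph of the proof of Theorem~\ref{ThmExact} does the same for continuous duals whenever $\Kdep$ meets the interior of $\Kind$. In Section~\ref{SecInst}, this happens as soon as one element of the model set satisfies all the defining inequalities strictly.

\end{document}
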